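# A Sharp Threshold on the Number of Inputs for Learning Kernels in Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a nonlocal operator is learned from input-output pairs, the inputs decide how ill-posed the problem is. Existing convergence theory assumes the degree of ill-posedness or computes it from infinitely many inputs. We determine how many inputs are needed. The operator acts on a symmetric convex domain $\Omega\subset\mathbb R^d$ through a polynomial nonlinearity of separation rank $\nu$, and its kernel may have any compact support in $\Omega-\Omega$. With $N$ inputs there is a sharp transition at $N\nu=2^d$. Below it, every choice of inputs gives an exponentially unstable problem, and no estimator converges faster than logarithmically in the noise level. At and above it, Gaussian random inputs almost surely give Hölder stability and polynomial rates. Thus a linear integral operator needs exactly $2^d$ inputs, whereas a sufficiently nonlinear operator needs one. For the linear operator with $d\ge2$, we also find the eigenvalue decay of the normal operator, the regularity of the data-adaptive RKHS, and the minimax exponent over classical Sobolev balls.

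**Keywords:** kernels in operators, degree of ill-posedness, identifiability, data-adaptive prior, random inputs

**2020 Mathematics Subject Classification:** 45Q05, 47A52, 62G20, 60B20

## 1 Introduction

Learning a kernel in an operator is an inverse problem whose forward map is built from the data. The normal operator, the function space of identifiability (FSOI) and the attainable accuracy all change with the inputs.

Chada, Lang, Lu and Wang [7] used this normal operator as the covariance of a data-adaptive prior. In their conclusion, they observed that more inputs make the problem less ill-posed when the operator is linear in the input. They left open how the ill-posedness depends on the data when the operator is nonlinear.

We answer this question for polynomial nonlinearities on symmetric convex domains. The ill-posedness changes from exponential to polynomial at one critical number of inputs. This number is $2^d$ divided by the rank of the nonlinearity, rounded up.

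### 1.1 Problem setup

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. We observe $N$ real inputs $u^k$ and the outputs $f^k=R_\phi[u^k]+\sigma\eta^k$, where the $\eta^k$ are independent Gaussian white noises on $\Omega$ and
$$
R_\phi[u](y)=\int_\Omega \phi(y-x)\,F\big(u(x),u(y)\big)\,dx,\qquad y\in\Omega. \tag{1.1}
$$
This is the model of [7] with $g[u](x,y)=F(u(x),u(y))$. The kernel $\phi$ has compact support in the open set $\Omega-\Omega$. We write $\mathcal R\phi=(R_\phi[u^k])_{k\le N}\in L^2(\Omega)^N$.

The function $F$ is a nonzero real polynomial with $F(0,\cdot)=0$. Its *separation rank* is the least $\nu$ such that
$$
F(a,b)=\sum_{j=1}^{\nu}P_j(a)Q_j(b). \tag{1.2}
$$
The $P_j$ are then a basis of $\operatorname{span}\{F(\cdot,b):b\in\mathbb R\}$, so $P_j(0)=0$.

We scale so that $\overline\Omega\subset(-\frac18,\frac18)^d$, and call $\Omega$ *symmetric* if $\Omega=-\Omega$. Inputs are extended by zero. Inputs, kernels and their convolutions are supported in $(-\frac12,\frac12)^d$, and we also view them on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put $e_n(x)=e^{2\pi i n\cdot x}$, $\langle n\rangle=(1+|n|^2)^{1/2}$, $\hat\phi(n)=\int\phi\, e_{-n}$, and
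$$
\|\phi\|_\beta^2=\sum_{n\in\mathbb Z^d}\langle n\rangle^{2\beta}|\hat\phi(n)|^2 .
$$
The space $H^\beta_S$ consists of the functions in $H^\beta$ supported in $S$. The positive results use the following inputs.

**Assumption 1.1 (Random inputs).** Let $s>d$, and let $\chi\in C^\infty(\mathbb R^d)$ be positive in $\Omega$ and zero elsewhere. The inputs are
$$
u^k=\chi U^k,\qquad U^k=\sum_{n\in\mathbb Z^d}\langle n\rangle^{-s}\zeta^k_n e_n ,
$$
where $(\zeta_n^k)_n$, $k\le N$, are the Fourier coefficients of independent real white noises on $\mathbb T^d$, independent of the $\eta^k$.

Constants may depend on the realized inputs. Statistical risks are conditional on the inputs.

### 1.2 Main result: a threshold at $2^d$

**Theorem 1.2 (Sharp threshold).** *Let $\Omega$ be symmetric.*

**(a)** *Suppose $N\nu<2^d$. There is a compact $S\subset\Omega-\Omega$ such that, for any bounded inputs, there are smooth kernels $\phi_L$ supported in $S$ with*
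$$
\|\phi_L\|_0=1,\qquad \|\phi_L\|_\beta\le C_\beta L^\beta\ \ (\beta\geq 0),\qquad \|\mathcal R\phi_L\|\le Ce^{-cL} \tag{1.3}
$$
*for all large integers $L$.*

**(b)** *Suppose $N\nu\ge2^d$ and Assumption 1.1 holds. Almost surely, for every compact $S\subset\Omega-\Omega$, every $\vartheta\in(0,1)$ and all sufficiently large $\beta$,*
$$
\|\phi\|_0\le C\,\|\mathcal R\phi\|^{\vartheta}\,\|\phi\|_\beta^{1-\vartheta},\qquad \phi\in H^\beta_S. \tag{1.4}
$$

**(c)** *Suppose $F(a,b)=a$, $N\ge2^d$, and Assumption 1.1 holds. Almost surely, for every compact $S\subset\Omega-\Omega$,*
$$
C^{-1}\|\phi\|_{-s-\gamma}\le\|\mathcal R\phi\|\le C\|\phi\|_{-s+\gamma},\qquad \phi\in L^2(S). \tag{1.5}
$$
*This holds for every $\gamma>0$ if $d\ge2$, and for some finite $\gamma$ if $d=1$.*

The number $2^d$ is the volume ratio $|\Omega-\Omega|/|\Omega|$. Point-like inputs generally do not attain it. Each of them displays $\phi$ on one translate of $\Omega$, so a disc requires seven. By (c), four random inputs suffice on a disc, and by (a), no three inputs do.

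The gain from the nonlinearity comes from the finite smoothness of the inputs. With fewer than $2^d$ smooth inputs, Hölder stability fails for every $\nu$ (Theorem 3.1). Symmetry is also necessary: the threshold $2^d$ fails on every convex domain without a center of symmetry, and on a triangle no finite number of inputs suffices (Corollary 3.2).

Table 1 lists the statistical consequences.

**Table 1.** Minimax mean square error over the unit ball of $H^\beta_S$ as $\sigma\to0$, when $S$ nearly fills $\Omega-\Omega$.

| Regime | Inputs | Minimax risk |
|---|---|---|
| $N\nu<2^d$ | arbitrary | at least $c(\log\frac1\sigma)^{-2\beta}$ |
| $N<2^d$, any $\nu$ | smooth | decays more slowly than any power of $\sigma$ |
| $N\nu\ge2^d$ | random | $O(\sigma^{2\vartheta})$, with $\vartheta\to1$ as $\beta\to\infty$ |
| $F(a,b)=a$, $N\ge2^d$, $d\ge2$ | random | $\sigma^{4\beta/(2\beta+2s+d)+o(1)}$ |

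Sect. 2 writes the operator in terms of $N\nu$ convolution channels. Sect. 3 proves instability. Sect. 4 contains the main step, which shows that $2^d$ channels determine the kernel stably. Sect. 5 recovers the channels from nonlinear outputs and derives the rates, including those of the data-adaptive prior. Sect. 6 concludes.

### 1.3 Related work

**Rates for learning kernels in operators.** Lang and Lu [14] and Zhang, Wang and Lu [18] obtain rates under an assumed eigenvalue decay, with smoothness measured in the eigenbasis of the normal operator. The closest work is that of Wang, Lu and Yu [17], who relate the decay to the roughness of the inputs. They derive this relation in the limit $N\to\infty$, for linear operators in one dimension and periodic inputs aligned with the support of the kernel. Here $N$ is finite and minimal, the dimension is arbitrary, and smoothness is measured in classical Sobolev spaces.

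**Recovery from few inputs.** Halikias and Townsend [10] recover a Toeplitz matrix from two random products. Fröberg, Ottaviani and Shapiro [8] show that $2^d$ general polynomials of degree $n$ in $d$ variables generate all polynomials of degree $2n$, with multipliers of degree $n$. These are algebraic counterparts of Theorem 1.2(c). They concern rank and give no stability bound uniform in the resolution. Rough inputs are used for qualitative identification from one experiment in [4].

**Local deconvolution.** Recovery from several convolutions with specially chosen functions is classical; see the local two-circles theorem [1] and the survey [6]. Our lower bound is a dimension count in the spirit of Landau's density theorem [13] and of the instability arguments in [12].

**Tools.** The proof in Sect. 4 borrows Herman's subharmonicity method [11], convex lifting as used for sparse resultants [5], and concentration of spectral statistics [9]. The nonlinear case uses the ideas of paralinearization [3] and local nondeterminism [2].

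## 2 The channels of an operator

By (1.2),
$$
R_\phi[u^k]=\sum_{j=1}^\nu Q_j(u^k)\,(\phi*v_{kj})\quad\text{on }\Omega,\qquad v_{kj}=P_j(u^k). \tag{2.1}
$$
We call the $M=N\nu$ functions $v_{kj}$ the *channels*, and collect them in a vector $v$.

### 2.1 Examples

**Example 2.1 (Integral operator).** For $F(a,b)=a$ we have $R_\phi[u]=\phi*u$ on $\Omega$ and $\nu=1$. On an interval, this is the main continuous example of [7]. It needs two inputs on an interval, four on a disc, and eight on a ball in $\mathbb R^3$.

**Example 2.2 (Density-weighted nonlinear diffusion).** The polynomial $F(a,b)=a(b-a)^{\nu-1}$ has rank $\nu$. For $\nu=4$, one random input suffices in the plane and two suffice in space.

The nonlocal and interaction operators of [7] are treated in Remarks 5.2 and 5.3.

### 2.2 High frequencies of the channels

At high frequency, the channels look like white noises multiplied by a continuous matrix. Let $\zeta_n=(\zeta^k_n)_{k\le N}$, and define the $M\times N$ matrix function
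$$
\mathbf c_{(k,j),k'}=\delta_{kk'}\,\chi P_j'(u^k).
$$
For odd $L$, let $\Lambda_L=\{l\in\mathbb Z^d:|l|_\infty<L/2\}$. Fix $0<\alpha<\min(1,s-d)$. The next lemma is proved in Appendix A.1.

**Lemma 2.3.** *Under Assumption 1.1, the following hold almost surely.*

**(i)** $\sum_{l\in\Lambda_L}|\zeta_{n+l}|^2\le C(L^d+\log\langle n\rangle)$ *for all $n$ and $L$.*

**(ii)** $\sum_n\langle n\rangle^\alpha\big(|\hat u^k(n)|+|\hat{\mathbf c}(n)|\big)<\infty$. *In particular, $u^k\in C^\alpha$.*

**(iii)** $\langle n\rangle^s\hat v(n)-\sum_l\hat{\mathbf c}(l)\zeta_{n-l}\to0$ *as $|n|\to\infty$.*

**(iv)** *For every cube $X\subset\Omega$, no $u^k$ is constant on $X$, and $\int_X\mathbf c\mathbf c^\top$ is positive definite.*

Parts (i)–(iii) give
$$
|\hat v(n)|\le C\langle n\rangle^{-s}\log(2+|n|), \tag{2.2}
$$
which proves the upper bound in (1.5).

## 3 The risk in too few inputs

In this section $\Omega$ need not be symmetric. The part of the kernel on a set $E$ affects the outputs only on $\Omega_E=\Omega\cap(E+\Omega)$. We compare the volumes of these two sets.

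**Theorem 3.1 (Instability).** *Let $E\subset\Omega-\Omega$ be open.*

**(a)** *If $N\nu|\Omega_E|<|E|$, then the conclusion of Theorem 1.2(a) holds with a compact $S\subset E$.*

**(b)** *If $N|\Omega_E|<|E|$ and the inputs are restrictions to $\Omega$ of smooth functions on $\mathbb R^d$, the same holds with $\|\mathcal R\phi_L\|\le C_qL^{-q}$ for every $q$.*

*Proof.* Let $\mathcal T_L$ be the real trigonometric polynomials with frequencies $|n|_\infty\le L$. Fix a small $\varepsilon>0$, put $\ell=\lceil\varepsilon L\rceil$ and $J=2(L+2\ell)+1$, and consider the grid $J^{-1}\mathbb Z^d$ in $\mathbb T^d$. Distances are taken in the maximum norm.

If $p\in\mathcal T_{L+\ell}$ vanishes at all grid points within $\varepsilon$ of $x$, then
$$
|p(x)|\le J^{d/2}\cos^{2\ell}(\pi\varepsilon)\,\|p\|_0. \tag{3.1}
$$
To see this, put $p_1(y)=p(y)\prod_i\cos^{2\ell}\pi(y_i-x_i)$. It lies in $\mathcal T_{L+2\ell}$, so $|p(x)|=|p_1(x)|\le J^{d/2}\|p_1\|_0$. On $\mathcal T_{L+2\ell}$, the norm $\|\cdot\|_0$ equals the root mean square over the grid. On the grid, $|p_1|\le\cos^{2\ell}(\pi\varepsilon)|p|$. This proves (3.1).

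(a) Choose an open $E_0$ with $\overline{E_0}\subset E$ and $|E_0|>M|\Omega_E|$. Choose $\omega\in C_c^\infty(E)$ equal to one on $E_0$. Let $S=\operatorname{supp}\omega$ and $K=\overline\Omega\cap(S+\overline\Omega)$. Then $K$ is compact and $|K|\le|\Omega_E|$.

We impose two families of linear conditions on $p\in\mathcal T_L$:

- $p$ vanishes at the grid points within $\varepsilon$ of $\mathbb T^d\setminus E_0$;
- each $p*v_{kj}$ vanishes at the grid points within $\varepsilon$ of $K$.

Their number is at most $(2L+1)^d\,(1-|E_0|+M|K|+o(1))$, as first $L\to\infty$ and then $\varepsilon\to0$. For a fixed small $\varepsilon$ and all large $L$, this is less than $\dim\mathcal T_L=(2L+1)^d$. Hence there is a solution with $\|p\|_0=1$.

By (3.1), $(1-\omega)p$ is $O(e^{-cL})$ everywhere, and $p*v_{kj}$ is $O(e^{-cL})$ on $K$. Therefore $(\omega p)*v_{kj}$ is $O(e^{-cL})$ on $K$, and it vanishes on $\Omega\setminus K$. Also $\|\omega p\|_0\to1$ and $\|\omega p\|_\beta\le C_\beta L^\beta$. By (2.1), $\phi_L=\omega p/\|\omega p\|_0$ satisfies (1.3).

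(b) Choose $E_0$ with $|E_0|>N|\Omega_E|$. Extend $Q_j(u^k)$ smoothly to $\mathbb T^d$, and let $q_{kj}\in\mathcal T_\ell$ be its Fourier truncation. The uniform error is $O(L^{-q})$ for every $q$. Repeat the argument, imposing the second family of conditions only on the $N$ polynomials $\sum_jq_{kj}\,(p*v_{kj})\in\mathcal T_{L+\ell}$. ∎

Taking $E=\Omega-\Omega$ proves Theorem 1.2(a).

**Corollary 3.2 (The role of symmetry).** *If $\Omega$ has no center of symmetry, the conclusion of Theorem 1.2(a) also holds for $N\nu=2^d$. If $\Omega$ is a triangle, it holds for all $N$ and $\nu$.*

*Proof.* Without a center of symmetry, the equality case of the Brunn–Minkowski inequality gives $|\Omega-\Omega|>2^d|\Omega|$.

Volume ratios are affine invariant, so take the triangle with vertices $(0,0),(1,0),(0,1)$. For $E=\{r\in\Omega-\Omega:r_2>1-t\}$ with $0<t<1$, we have $|E|\ge t$ and $|\Omega_E|\le t^2/2$. Let $t\to0$. ∎

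## 4 Stability from $2^d$ channels

Throughout this section, $\Omega$ is symmetric, $M\ge2^d$, and Assumption 1.1 holds. Kernels may be complex-valued.

**Theorem 4.1 (Stability of the channels).** *Almost surely, for all $0<\theta<\theta'<1$,*
$$
\|\phi\|_{-s-\gamma}\le C\|\phi*v\|_{L^2(\theta'\Omega)},\qquad\phi\in L^2(2\theta\overline\Omega).
$$
*This holds for every $\gamma>0$ if $d\ge2$, and for some finite $\gamma$ if $d=1$.*

Near a large frequency $\xi$, the problem is approximated by a random matrix with about $\log|\xi|$ columns. We bound its determinant from below and deduce that only a small fraction of its singular values are small. We then show that one nearly invisible kernel would make a fixed fraction of them small.

### 4.1 A discrete model and its determinant

For odd $L$, let $\Gamma=L^{-1}\Lambda_L$, a subgroup of $\mathbb T^d$. For functions on $\Gamma$, put
$$
\|w\|_\Gamma^2=L^{-d}\sum_x|w(x)|^2,\qquad \tilde w(l)=L^{-d}\sum_xw(x)e_{-l}(x),\qquad \psi\circledast w(y)=L^{-d}\sum_r\psi(r)w(y-r).
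$$
Fix $0<\theta_1<\theta_2<1$. For $w:\Gamma\to\mathbb C^M$, let
$$
T[w]:\ell^2(\Gamma\cap2\theta_1\Omega)\to\ell^2(\Gamma\cap\theta_2\Omega)^M,\qquad\psi\mapsto\psi\circledast w .
$$
Its entries are $L^{-d}w_i(y-r)$, so $\|T[w]\|_{HS}\le\|w\|_\Gamma$.

Let $W:\Gamma\to\mathbb C^N$ have independent standard complex Gaussian Fourier coefficients. Its values $W^k(x)$ are independent circular Gaussians of variance $L^d$.

**Lemma 4.2 (Determinant bound).** *Let $\kappa>0$. There are finitely many cubes $X_a\subset\Omega$, and a finite union of cubes $S^\circ\subset2\theta_1\Omega$ with $|2\theta_1\Omega\setminus S^\circ|<\kappa$, with the following property. Let $T^\circ[w]$ consist of the columns of $T[w]$ indexed by $\Gamma\cap S^\circ$. If $\mathbf c_0$ is a deterministic continuous real $M\times N$ matrix function with*
$$
\int_{X_a}\mathbf c_0\mathbf c_0^\top\ge A^{-1}I\quad\text{for all }a, \tag{4.1}
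$$
*then for all large $L$,*
$$
\mathbb E\log\det\big(T^\circ[\mathbf c_0W]^*\,T^\circ[\mathbf c_0W]\big)\ge-C_AL^d .
$$
*The constant $C_A$ depends on $\mathbf c_0$ only through $A$.*

*Proof.* **Step 1: cells.** Let $\mathbb H=(\mathbb Z+\frac12)^d$. For small $h,\varepsilon>0$, $b\in\mathbb H$ and $a\in\mathbb Z^d$, define
$$
Y_b=h\big(b+[-\tfrac12,\tfrac12)^d\big),\qquad Y_b^\circ=h\big(b+(-\tfrac12+\varepsilon,\tfrac12-\varepsilon)^d\big),\qquad X_a=h\big(-a+(-\varepsilon,\varepsilon)^d\big).
$$
The $X_a$ are disjoint, and $Y_t^\circ+X_a\subset Y_{t-a}$. For each $t\in\mathbb H$ there is a unique $a(t)\in\mathbb Z^d$ with $t-2a(t)\in\{\pm\frac12\}^d$.

Let $\mathbb I=\{t\in\mathbb H:Y_t\subset2\theta_1\Omega\}$ and $S^\circ=\bigcup_{t\in\mathbb I}Y_t^\circ$. We keep only the cubes $X_a$ with $a\in a(\mathbb I)$. Both $ha(t)$ and $h(t-a(t))$ are within $O(h)$ of $ht/2\in\theta_1\Omega$. Since $\Omega=-\Omega$, for small $h$ and $\varepsilon$ we have
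$$
X_{a(t)}\subset\Omega,\qquad Y_{t-a(t)}\subset\theta_2\Omega\quad(t\in\mathbb I),\qquad|2\theta_1\Omega\setminus S^\circ|<\kappa .
$$
We fix such $h$ and $\varepsilon$, independently of $L$.

**Step 2: a degeneration.** Define nonnegative integer weights
$$
n_1=2|a|^2\ \text{ on }X_a,\qquad n_2=2|b|^2-\tfrac d2\ \text{ on }Y_b,\qquad n_3=|t|^2-\tfrac d4\ \text{ on }Y^\circ_t .
$$
Outside the retained cubes $X_a$, let $n_1$ be an integer larger than $\max_{S^\circ}n_3$. Put
$$
D(y,r)=n_1(y-r)+n_2(y)-n_3(r),\qquad r\in S^\circ .
$$
If $y-r$ lies in no retained cube, then $D>0$. If $r\in Y_t^\circ$ and $y-r\in X_a$, then $y\in Y_{t-a}$, and
$$
D(y,r)=2|a|^2+2|t-a|^2-|t|^2-\tfrac d4=|t-2a|^2-\tfrac d4\ge0 .
$$
Equality holds exactly when $a=a(t)$.

Let $T(z)$ be obtained from $T^\circ[\mathbf c_0W]$ by multiplying each entry by $z^{D(y,r)}$. It is a polynomial in $z$. By the Cauchy–Binet formula, $\det T(z)^*T(z)$ is a sum of squared moduli of polynomials, so its logarithm is subharmonic.

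For $|z|=1$, the matrix $T(z)$ equals $T^\circ[\mathbf c_0z^{n_1}W]$ up to diagonal unitary factors on both sides. Moreover, $z^{n_1}W$ has the law of $W$. Taking expectations in the sub-mean value inequality gives
$$
\mathbb E\log\det T(1)^*T(1)\ge\mathbb E\log\det T(0)^*T(0).
$$
Fubini's theorem applies because the positive parts are bounded by a squared Hilbert–Schmidt norm.

**Step 3: the limit matrix.** Write $\psi=\sum_t\psi_t$ with $\psi_t$ supported in $Y_t^\circ$, and let $w_a=\mathbf 1_{X_a}\mathbf c_0W$. Then
$$
T(0)\psi=\sum_{t\in\mathbb I}\psi_t\circledast w_{a(t)} .
$$
The term indexed by $t$ is supported in $Y_{t-a(t)}\subset\theta_2\Omega$, so no part of it is cut off. Thus $T(0)$ is block diagonal, with one block for each $b=t-a(t)$.

Since $b-a(t)\in\{\pm\frac12\}^d$, a block involves $j\le2^d$ cells, with distinct indices $a_1,\dots,a_j$. Its Gram matrix is a compression of the operator $\mathcal G$ on $\ell^2(\Gamma)^j$ that multiplies the $l$-th Fourier coefficient by $Z_l^*Z_l$, where
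$$
Z_l=\big[\tilde w_{a_1}(l),\dots,\tilde w_{a_j}(l)\big]\in\mathbb C^{M\times j}.
$$
The columns of $Z_l$ are independent circular Gaussian vectors. Their covariances are $L^{-d}\sum_{x\in\Gamma\cap X_{a_i}}\mathbf c_0\mathbf c_0^\top(x)$, which are at least $(2A)^{-1}I$ for large $L$.

We now use $j\le2^d\le M$. Any $j-1$ columns span a proper subspace of $\mathbb C^M$. Given these columns, the distance $\Delta_i$ from the remaining column to their span is at least the modulus of a complex Gaussian of variance at least $(2A)^{-1}$. The least eigenvalue $\lambda(l)$ of $Z_l^*Z_l$ satisfies
$$
\lambda(l)^{-1}\le\operatorname{tr}(Z_l^*Z_l)^{-1}=\sum_i\Delta_i^{-2}.
$$
Hence $\mathbb E\lambda(l)^{-1/2}\le C\sqrt A$.

Let $\{f\}$ be an orthonormal eigenbasis of the compression, and write $\log^-x=\max(0,-\log x)$. By Jensen's inequality, the log-determinant of the compression is
$$
\sum_f\log\langle\mathcal Gf,f\rangle\ge\sum_f\langle(\log\mathcal G)f,f\rangle\ge-\operatorname{tr}\log^-\mathcal G\ge-2j\sum_{l\in\Lambda_L}\lambda(l)^{-1/2}.
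$$
Take expectations and sum over the blocks, whose number does not depend on $L$. ∎

### 4.2 Few singular values are small

For $\xi\in\mathbb Z^d$ with $|\xi|_\infty>L$, the function $W_\xi=\sum_{l\in\Lambda_L}\zeta_{\xi+l}e_l$ on $\Gamma$ has the law of $W$. Define $V_\xi:\Gamma\to\mathbb C^M$ by
$$
\tilde V_\xi(l)=\begin{cases}\langle\xi\rangle^s\hat v(\xi+l),&|l|_\infty\le L/4,\\[2pt] \widetilde{\mathbf cW_\xi}(l),&\text{other }l\in\Lambda_L.\end{cases}
$$
Let $\mathbf n(T,\tau)$ be the number of eigenvalues of $T^*T$ in $[0,\tau^2]$.

**Proposition 4.3.** *Almost surely, for every rational $\kappa>0$ there are $\tau>0$ and $K\ge1$ such that*
$$
\mathbf n(T[V_\xi],\tau)<2\kappa L^d\qquad\text{and}\qquad\|V_\xi\|_\Gamma\le CL^{d/2}
$$
*whenever $|\xi|$ is large and $K\log|\xi|\le L^d\le2K\log|\xi|$.*

*Proof.* **Step 1: comparison with white noise.** By Lemma 2.3(i), $\|W_\xi\|_\Gamma\le C_*L^{d/2}$ in the stated range, with $C_*$ independent of $K\ge1$. We claim that, for each fixed $K$,
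$$
\|V_\xi-\mathbf cW_\xi\|_\Gamma=o(L^{d/2})\qquad\text{as }|\xi|\to\infty. \tag{4.2}
$$
We have $\widetilde{\mathbf cW_\xi}(l)=\sum_{l'\in\mathbb Z^d}\hat{\mathbf c}(l')\zeta_{\xi+[l-l']}$, where $[\cdot]$ is the representative in $\Lambda_L$ modulo $L$. If $|l|_\infty\le L/4$ and $|l'|_\infty<L/4$, then $[l-l']=l-l'$. By Lemma 2.3(i)–(ii), removing the brackets therefore changes the sequence, in $\ell^2(|l|_\infty\le L/4)$, by at most
$$
C\sum_{|l'|_\infty\ge L/4}|\hat{\mathbf c}(l')|\,\big(L^d+\log\langle l'\rangle\big)^{1/2}=o(L^{d/2}).
$$
Now (4.2) follows from Lemma 2.3(iii), since $\langle\xi+l\rangle/\langle\xi\rangle\to1$ uniformly in $l\in\Lambda_L$.

**Step 2: concentration.** Apply Lemma 4.2 with $\kappa$, and put
$$
\Phi_\tau(w)=\log\det\big(T^\circ[w]^*T^\circ[w]+\tau^2I\big).
$$
The function $x\mapsto\log(x^2+\tau^2)$ is $\tau^{-1}$-Lipschitz. The vector of singular values is $1$-Lipschitz in the Hilbert–Schmidt norm, by Mirsky's inequality. Therefore
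$$
|\Phi_\tau(w)-\Phi_\tau(w')|\le\tau^{-1}L^{d/2}\|w-w'\|_\Gamma. \tag{4.3}
$$
Let $\mathbf c_0$ be deterministic, satisfy (4.1), and have operator norm at most $A$ everywhere. Then $\Phi_\tau(\mathbf c_0W)$ is an $(AL^{d/2}/\tau)$-Lipschitz function of $\tilde W$, with mean at least $-C_AL^d$. Gaussian concentration gives
$$
\mathbb P\big(\Phi_\tau(\mathbf c_0W_\xi)<-(C_A+1)L^d\big)\le\exp(-\tau^2L^d/A^2).
$$
Take $K=(d+1)A^2/\tau^2$. The right side is then at most $|\xi|^{-d-1}$, which is summable over $\xi$ and the $O(\log|\xi|)$ admissible $L$. By the Borel–Cantelli lemma, almost surely
$$
\Phi_\tau(\mathbf c_0W_\xi)\ge-(C_A+1)L^d\qquad\text{for all large }|\xi|. \tag{4.4}
$$
This holds simultaneously for all rational $\kappa$ and $\tau$, all integers $A$, and all admissible $\mathbf c_0$ in a fixed countable dense set of continuous functions.

**Step 3: the random coefficient.** Fix a realization. By Lemma 2.3(iv), there is an integer $A\ge C_*$ for which $\mathbf c$ satisfies (4.1) and the norm bound strictly. Choose a rational $\tau<1/2$ with
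$$
\kappa\log\frac1{2\tau^2}>C_A+2+2A^4 .
$$
Then choose an admissible $\mathbf c_0$ in the countable set with $\sup|\mathbf c-\mathbf c_0|\le\tau/(2A)$.

For large $|\xi|$, (4.2) gives $\|V_\xi-\mathbf c_0W_\xi\|_\Gamma\le\tau L^{d/2}$ and $\|V_\xi\|_\Gamma^2\le2A^4L^d$. Using (4.3), (4.4) and $\log(x^2+\tau^2)\le x^2$, we obtain
$$
-(C_A+2)L^d\le\Phi_\tau(V_\xi)\le\mathbf n(T^\circ[V_\xi],\tau)\log(2\tau^2)+2A^4L^d .
$$
Hence $\mathbf n(T^\circ[V_\xi],\tau)<\kappa L^d$. For large $L$, the matrix $T[V_\xi]$ has fewer than $\kappa L^d$ further columns. Eigenvalue interlacing completes the proof. ∎

### 4.3 From few small singular values to stability

Fix rational $0<\theta<\theta_1<\theta_2<\theta'<1$, and $\delta\in(0,1)$ with
$$
2\theta\overline\Omega+[-\delta,\delta]^d\subset2\theta_1\Omega,\qquad\theta_2\Omega+[-\delta,\delta]^d\subset\theta'\Omega .
$$
For $q>0$, write $f^\#(\xi)=\sup_{l\in\mathbb Z^d}\langle l\rangle^{-q}|\hat f(\xi+l)|$.

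**Proposition 4.4 (Estimate at one frequency).** *Almost surely, there are a constant $B$ and integers $m=m(\xi)\asymp(\log|\xi|)^{1/d}$ with the following property. For every $q>0$ there is $R_q$ such that*
$$
|\hat\phi(\xi)|\le\langle\xi\rangle^sB^m\,g^\#(\xi)+e^{-m}\phi^\#(\xi),\qquad g=\mathbf 1_{\theta'\Omega}\,(\phi*v), \tag{4.5}
$$
*for all $|\xi|\ge R_q$ and all $\phi\in L^2(2\theta\overline\Omega)$.*

*Proof.* Fix an integer $B\ge e^3(2e^\pi\delta^{-3})^d$. Take $\tau$ and $K$ from Proposition 4.3 with $2\kappa=(5B)^{-d}$. Let $m$ be the least positive integer for which $L=4Bm+1$ satisfies $L^d\ge K\log|\xi|$. For large $|\xi|$,
$$
\mathbf n(T[V_\xi],\tau)<m^d. \tag{4.6}
$$
We may assume $|\hat\phi(\xi)|>e^{-m}\phi^\#(\xi)$, since otherwise (4.5) holds. The lower bounds on $|\xi|$ needed below do not depend on $\phi$.

**Step 1: a family of kernels.** Let $p$ be a complex polynomial of degree less than $m$ in each of $d$ variables. Let $\|p\|$ be the sum of the moduli of its coefficients. Define
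$$
\hat\omega_p(z)=p(z/m)\prod_{i=1}^d\Big(\frac{\sin(\delta z_i/m)}{\delta z_i/m}\Big)^{3m}.
$$
For real $z$,
$$
|\hat\omega_p(z)|\le\|p\|\,\delta^{-3dm}\max(1,|z|_\infty/m)^{-2m}. \tag{4.7}
$$
By the Paley–Wiener theorem, $\omega_p$ is a continuous function supported in $[-\delta,\delta]^d$. Put
$$
\psi=\omega_p*(e_{-\xi}\phi),\qquad\text{so that}\qquad\hat\psi(z)=\hat\omega_p(z)\,\hat\phi(\xi+z).
$$
The function $\psi$ is continuous and supported in $2\theta_1\Omega$.

**Step 2: these kernels are not too small.** We can write $\hat\psi(z)=p(z/m)H(z)$, where $H$ is entire and $H(0)=\hat\phi(\xi)$. On the torus $|z_1|=\dots=|z_d|=m$, we have $|\hat\psi|\le e^{\pi dm}\|\psi\|_0$.

The mean of $\log|H|$ over this torus is at least $\log|H(0)|$. By Mahler's inequality [15], the mean of $\log|p|$ over the unit torus is at least $\log(2^{-dm}\|p\|)$. Therefore
$$
\|p\|\,|\hat\phi(\xi)|\le(2e^\pi)^{dm}\|\psi\|_0. \tag{4.8}
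$$

**Step 3: they are resolved by the grid.** Our assumption on $\phi$ gives $|\hat\phi(\xi+l)|\le e^m\langle l\rangle^q|\hat\phi(\xi)|$. By (4.7), (4.8) and the choice of $B$,
$$
|\hat\psi(l)|\le e^{-2m}\langle l\rangle^q(|l|_\infty/m)^{-m}\|\psi\|_0\qquad\text{for }|l|_\infty>Bm .
$$
For $m$ large in terms of $q$, it follows that
$$
\sum_{|l|_\infty>Bm}\langle l\rangle^{s+1}|\hat\psi(l)|\le e^{-m}\|\psi\|_0. \tag{4.9}
$$

Let $\psi_0$ be the part of the Fourier series of $\psi$ with $|l|_\infty\le Bm$, and let $v_\xi=\langle\xi\rangle^se_{-\xi}v$. Since $Bm\le L/4$, we have
$$
\|\psi_0\|_\Gamma=\|\psi_0\|_0,\qquad \psi_0\circledast V_\xi=\psi_0*v_\xi\ \text{ on }\Gamma .
$$
By (2.2), $|\hat v_\xi(l)|\le Cm^d\langle l\rangle^{s+1}$. By Proposition 4.3, $\|V_\xi\|_\Gamma\le Cm^{d/2}$. Thus (4.9) bounds each of $\psi-\psi_0$, $(\psi-\psi_0)*v_\xi$ and $(\psi-\psi_0)\circledast V_\xi$ uniformly by $Cm^de^{-m}\|\psi\|_0$. For large $|\xi|$, we conclude that
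$$
\|\psi\|_\Gamma\ge\tfrac12\|\psi\|_0,\qquad\|T[V_\xi]\psi\|_\Gamma\le\sup_{\theta_2\Omega}|\psi*v_\xi|+\tfrac\tau4\|\psi\|_0. \tag{4.10}
$$

**Step 4: one of them is visible.** By (4.8) and (4.10), the linear map $p\mapsto\psi|_\Gamma$ is injective. Its range has dimension $m^d$. By (4.6), some $p\neq0$ satisfies $\|T[V_\xi]\psi\|_\Gamma\ge\tau\|\psi\|_\Gamma$.

On $\theta_2\Omega$, we have $\psi*v_\xi=\langle\xi\rangle^s\,\omega_p*(e_{-\xi}g)$. For this $p$, (4.10) and (4.7) give
$$
\tfrac\tau4\|\psi\|_0\le\langle\xi\rangle^s\sum_l|\hat\omega_p(l)|\,|\hat g(\xi+l)|\le\langle\xi\rangle^se^m\delta^{-3dm}\|p\|\,g^\#(\xi).
$$
Combine this with (4.8) and divide by $\|p\|$. Once $e^{2m}\ge4/\tau$, we get $|\hat\phi(\xi)|\le\langle\xi\rangle^sB^mg^\#(\xi)$. ∎

*Proof of Theorem 4.1.* It suffices to treat rational $\theta$ and $\theta'$. Choose $\gamma>0$ with $B^{m(\xi)}\le\langle\xi\rangle^\gamma$ for large $|\xi|$. Every $\gamma>0$ works if $d\ge2$, and some finite $\gamma$ works if $d=1$.

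Take $q=s+\gamma+d$. The inequality $\langle\xi+l\rangle\le2\langle\xi\rangle\langle l\rangle$ gives
$$
\sum_\xi\langle\xi\rangle^{-2s-2\gamma}\phi^\#(\xi)^2\le C\|\phi\|^2_{-s-\gamma},\qquad\sum_\xi g^\#(\xi)^2\le C\|g\|_0^2 .
$$
Multiply (4.5) by $\langle\xi\rangle^{-s-\gamma}$, square, and sum over $|\xi|>R$. Since $m(\xi)\to\infty$, the last term can be absorbed when $R$ is large. This yields
$$
\|\phi\|_{-s-\gamma}^2\le C\|\phi*v\|^2_{L^2(\theta'\Omega)}+C\sum_{|\xi|\le R}|\hat\phi(\xi)|^2. \tag{4.11}
$$

It remains to remove the finite sum. If this is impossible, there are $\phi_j$ with $\|\phi_j\|_{-s-\gamma}=1$ and $\phi_j*v\to0$ in $L^2(\theta'\Omega)$. A subsequence converges weakly in $H^{-s-\gamma}$ to a distribution $\phi$ supported in $2\theta\overline\Omega$. It satisfies $\phi*v=0$ on $\theta'\Omega$, and $\phi\neq0$ by (4.11).

For $\omega\in C_c^\infty((-\delta,\delta)^d)$, the smooth function $\omega*\phi$ is supported in $2\theta_1\Omega$, and $(\omega*\phi)*v=0$ on $\theta_2\Omega$. These functions form an infinite-dimensional space, because $\hat\phi$ is a nonzero entire function. But (4.11), applied to the pair $(\theta_1,\theta_2)$, shows that finitely many Fourier coefficients determine them. This is a contradiction. ∎

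Every compact subset of $\Omega-\Omega=2\Omega$ lies in some $2\theta\overline\Omega$ with $\theta<1$. So Theorem 4.1 and (2.2) prove Theorem 1.2(c).

## 5 Nonlinear operators and small noise rates

### 5.1 A rough input separates its channels

A nonlinear output (2.1) is a single function that mixes $\nu$ convolutions. These convolutions are smooth when $\phi$ is smooth, whereas $u$ has finite smoothness. This difference lets us separate them. The next lemma is proved in Appendix A.2.

**Lemma 5.1 (Separation).** *Let $\Omega$ be symmetric and let $u$ be an input as in Assumption 1.1. Let $n\ge1$ and $0<\theta'<1$. There is $\kappa_1=\kappa_1(n,s,d)$ such that almost surely, for every integer $\beta>\kappa_1$ and all real $\psi_0,\dots,\psi_n\in C^\beta(\mathbb T^d)$,*
$$
\max_j\|\psi_j\|_{L^\infty(\theta'\Omega)}\le C\,\Big\|\sum_{j=0}^n\psi_ju^j\Big\|_{L^2(\Omega)}^{1-\kappa_1/\beta}\ \max_j\|\psi_j\|_{C^\beta}^{\kappa_1/\beta}.
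$$
*Here $u^j$ is the $j$-th power of $u$, and $C$ does not depend on the $\psi_j$.*

*Proof of Theorem 1.2(b).* Choose rational $\theta<\theta'<1$ with $S\subset2\theta\overline\Omega$. Write $F(a,b)=\sum_{j=0}^nF_j(a)b^j$. The $F_j$ have the same span as the $P_j$.

For each input $u$, we have $R_\phi[u]=\sum_j\psi_ju^j$ with $\psi_j=\phi*F_j(u)$. By the Cauchy–Schwarz inequality, $\|\psi_j\|_{C^\beta}\le C\|\phi\|_\beta$. Lemma 5.1 gives
$$
\|\phi*v\|_{L^2(\theta'\Omega)}\le C\|\mathcal R\phi\|^{1-\kappa_1/\beta}\|\phi\|_\beta^{\kappa_1/\beta}.
$$
Apply Theorem 4.1, and interpolate $\|\phi\|_0$ between $\|\phi\|_{-s-\gamma}$ and $\|\phi\|_\beta$. This proves (1.4) with
$$
\vartheta=\frac{\beta-\kappa_1}{\beta+s+\gamma},
$$
which tends to one as $\beta\to\infty$. The estimate persists when $\beta$ is increased or $\vartheta$ is decreased, since $\|\mathcal R\phi\|\le C\|\phi\|_\beta$. ∎

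**Remark 5.2 (Nonlocal diffusion).** The polynomial $F=(b-a)^n$ does not vanish at $a=0$. For $n=1$ it gives the nonlocal operator of [7]. The proof above applies with $\psi_j=\phi*(\mathbf 1_\Omega F_j(u))$ and $P_j(a)=a^j$, $1\le j\le n$. So (1.4) holds if $Nn\ge2^d$. The one further channel $\mathbf 1_\Omega$ is shared by all inputs, so the proof of Theorem 3.1 gives (1.3) if $Nn+1<2^d$. We do not decide the case $Nn=2^d-1$.

**Remark 5.3 (Interaction operator).** The nonlinear example of [7] is $R_\phi[u]=(u\,(\phi*u))'$ with $d=1$. For $C^1$ inputs supported in an interval $\overline\Omega$, its threshold is two.

With one input, take the $\phi_L$ of Theorem 1.2(a) for $F(a,b)=a$. Interpolation with the $H^2$ bound makes $\phi_L*u$ exponentially small in $H^1(\Omega)$, so (1.3) holds.

With two inputs, use Assumption 1.1 with $s>2$, conditioned on the event of positive probability that both $U^k$ are positive on $\overline\Omega$. Integration from an endpoint gives $\|\phi*u^k\|_{L^2(\theta'\Omega)}\le C\|R_\phi[u^k]\|$. Theorem 4.1 then gives the lower bound in (1.5).

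### 5.2 Minimax rates and the data-adaptive prior

Let $\Omega$ be symmetric and $S=2\theta\overline\Omega$ with $0<\theta<1$. For $\beta>0$, define
$$
\mathcal M_\sigma=\inf_{\widehat\phi}\ \sup_{\phi\in H^\beta_S,\ \|\phi\|_\beta\le1}\mathbb E\|\widehat\phi-\phi\|_0^2 ,
$$
where the infimum is over all estimators.

**Theorem 5.4 (Minimax rates).** *The following hold as $\sigma\to0$.*

**(a)** *If $N\nu<(2\theta)^d$, then $\mathcal M_\sigma\ge c(\log\frac1\sigma)^{-2\beta}$ for any bounded inputs. If $N<(2\theta)^d$ and the inputs are smooth as in Theorem 3.1(b), then $\mathcal M_\sigma\ge c_\varepsilon\sigma^\varepsilon$ for every $\varepsilon>0$.*

**(b)** *In the setting of Theorem 1.2(b), for every $\vartheta<1$ and all large $\beta$, we have $\mathcal M_\sigma\le C\sigma^{2\vartheta}$.*

**(c)** *In the setting of Theorem 1.2(c) with $d\ge2$, we have $\mathcal M_\sigma=\sigma^{4\beta/(2\beta+2s+d)+o(1)}$ for every $\beta>0$.*

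*Proof.* (a) Apply Theorem 3.1 with $E=2\theta\Omega$, and compare the kernels $0$ and $\phi_L/(C_\beta L^\beta)$. The Kullback–Leibler divergence between their data laws is at most $C\sigma^{-2}\|\mathcal R\phi_L\|^2$. It is bounded if $L$ is a large multiple of $\log\frac1\sigma$ in the first case, and if $L\asymp\sigma^{-1/q}$ in the second. Le Cam's two-point bound [16, Chapter 2] gives $\mathcal M_\sigma\ge cL^{-2\beta}$.

For the upper bounds, suppose that (1.4) holds and that $\|\mathcal R\phi\|\le C\|\phi\|_{-s'}$, with $\beta+s'>d/2$. The squared singular values of $\mathcal R$ on $H^\beta_S$ then satisfy $\mu_j\le Cj^{-2(\beta+s')/d}$. Let $e$ be the error of the Tikhonov estimator with penalty $\lambda\|\phi\|_\beta^2$. Computing in the singular basis,
$$
\mathbb E\big[\|\mathcal Re\|^2+\lambda\|e\|_\beta^2\big]\le\lambda+\sigma^2\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\lambda+C\sigma^2\lambda^{-d/(2\beta+2s')} .
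$$
For $\lambda=\sigma^{4(\beta+s')/(2\beta+2s'+d)}$, the right side is $O(\lambda)$. By (1.4) and Hölder's inequality, $\mathbb E\|e\|_0^2\le C\lambda^\vartheta$.

For (b), take $s'=0$ and $\beta$ large, and use (1.4) with an exponent closer to one than the required $\vartheta$. For (c), (1.5) allows $s'=s-\gamma$ and $\vartheta=\beta/(\beta+s+\gamma)$, with $\gamma$ arbitrarily small.

For the lower bound in (c), take $\asymp L^d$ orthonormal wavelets $w_j$ at a dyadic scale $1/L$, supported in $S$, with enough smoothness and vanishing moments. The kernels $cL^{-\beta-d/2}\sum_j\pm w_j$ lie in the unit ball of $H^\beta_S$. By (1.5), $\|\mathcal Rw_j\|\le CL^{-s+\gamma}$. If $L^{-\beta-d/2-s+\gamma}\asymp\sigma$, changing one sign has bounded divergence. Assouad's lemma [16, Chapter 2] gives $\mathcal M_\sigma\ge cL^{-2\beta}$. ∎

We now turn to the objects of [7], restricted to $S$, for $F(a,b)=a$. The exploration measure has density
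$$
\rho(r)\propto\sum_k\int_{\Omega\cap(\Omega-r)}|u^k(x)|\,dx .
$$
It is Lipschitz, and it is positive on $S$ by Lemma 2.3(iv). The normal operator on $L^2_\rho=L^2(S,\rho)$ is defined by $\langle\mathcal L_{\overline G}\phi,\phi\rangle_{L^2_\rho}=N^{-1}\|\mathcal R\phi\|^2$, and we denote its eigenvalues by $\lambda_j$. The data-adaptive RKHS is $H_G=\mathcal L_{\overline G}^{1/2}L^2_\rho$, and the data-adaptive prior is $\mathcal N(0,\lambda_*^{-1}\mathcal L_{\overline G})$. Let $H^\beta(S)$ be the space of restrictions to $S$ of $H^\beta$ functions.

**Theorem 5.5 (The data-adaptive prior).** *In the setting of Theorem 1.2(c) with $d\ge2$, the following hold almost surely.*

**(a)** *The FSOI is all of $L^2_\rho$, and $\lambda_j=j^{-2s/d+o(1)}$.*

**(b)** *$H^{s+\gamma}(S)\subset\rho H_G\subset H^{s-\gamma}(S)$ for every $\gamma\in(0,s)$.*

**(c)** *Suppose $\rho\phi\in H^\beta(S)$ with $0<\beta\le s$. Let $t=\sigma^{4s/(2\beta+2s+d)}$ and $\lambda_*=N\sigma^{-2}t^2$. Then the posterior $\pi_1$ satisfies*
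$$
\mathbb E\int\|\phi'-\phi\|_{L^2_\rho}^2\,\pi_1(d\phi')\le\sigma^{4\beta/(2\beta+2s+d)-o(1)} .
$$

*Proof.* By (1.5), the normal operator is injective. The embedding of $L^2(S)$ in $H^{-a}$, $a>0$, has singular values $\asymp j^{-a/d}$. So (a) follows from (1.5) and the min-max principle.

We have $\phi\in H_G$ if and only if $|\int\rho\phi\psi|\le C\|\mathcal R\psi\|$ for all $\psi\in L^2(S)$. By the Hahn–Banach theorem, $f\in H^a(S)$ if and only if $|\int f\psi|\le C\|\psi\|_{-a}$ for all such $\psi$. Thus (1.5) gives (b), with continuous inclusions.

For (c), let $\phi_j$ be the coefficients of $\phi$ in the eigenbasis, and put $\mu=\beta/(s+\gamma)$. Interpolating the first inclusion in (b) with the identity on $L^2(S)$ gives $\sum_j\lambda_j^{-\mu}\phi_j^2\le C\|\rho\phi\|^2_{H^\beta(S)}$. The squared bias, the variance of the posterior mean, and the trace of the posterior covariance sum to at most
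$$
\sum_j\frac{t^4\phi_j^2}{(\lambda_j^2+t^2)^2}+\frac{2\sigma^2}N\sum_j\frac{\lambda_j}{\lambda_j^2+t^2}\le Ct^{\mu}+C\sigma^2t^{-1-d/(2s-2\gamma)} .
$$
Insert $t$ and let $\gamma\to0$. ∎

For $\beta\le1$, multiplication by $\rho$ is bounded on $H^\beta(S)$. In this range, the data-adaptive posterior therefore attains the minimax exponent on the classical Sobolev ball.

### 5.3 Limitations

The threshold concerns all compact supports in $\Omega-\Omega$ at once. A fixed small support may need fewer inputs. For such a support, Theorem 3.1 gives a necessary volume condition, and we do not know whether it is sufficient. Kernels whose support reaches the boundary of $\Omega-\Omega$ are not covered by the stability results.

The stability proofs use Gaussian inputs and polynomial nonlinearities, and their constants are not explicit. We have not found the sharp exponent for nonlinear operators or for $d=1$. The hyper-parameter in Theorem 5.5 depends on the smoothness of the kernel.

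## 6 Conclusion

On a symmetric convex domain, the product of the number of inputs and the separation rank decides whether compactly supported kernels can be learned at a polynomial rate. If $N\nu<2^d$, no inputs achieve this. If $N\nu\ge2^d$, random inputs of finite smoothness achieve it almost surely for smooth kernels. Nonlinearity thus reduces the amount of data needed, provided the inputs are rough.

For the linear operator with $d\ge2$, the same $2^d$ inputs produce a data-adaptive RKHS that lies between two arbitrarily close Sobolev spaces, up to the weight $\rho$. The spectral decay and source conditions used to analyze the data-adaptive prior then follow from the ordinary smoothness of the inputs and of the weighted kernel.

## A Appendix

### A.1 Proof of Lemma 2.3

(i) The $\zeta_n$ are independent apart from the relation $\zeta_{-n}=\overline{\zeta_n}$, so each independent variable occurs at most twice in the sum. Hence $\mathbb E\exp(\frac18\sum_{l\in\Lambda_L}|\zeta_{n+l}|^2)\le e^{C_0L^d}$. The probability that the sum exceeds $8(C_0+1)L^d+8(d+1)\log\langle n\rangle$ is at most $e^{-L^d}\langle n\rangle^{-d-1}$. This is summable in $(n,L)$, and the Borel–Cantelli lemma applies.

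(ii) Taking $L=1$ gives $|\zeta_n|\le C\log(2+|n|)$. So $\sum_n\langle n\rangle^\alpha|\hat U^k(n)|<\infty$. The functions with this property form an algebra that contains $\chi$.

(iii) By linearity, it suffices to treat one input with $v=\chi^jU^j$ and $\mathbf c=j\chi^jU^{j-1}$, where $j\ge1$ is a power. Expand
$$
\hat v(n)=\sum_{l_0+\dots+l_j=n}\widehat{\chi^j}(l_0)\,\hat U(l_1)\cdots\hat U(l_j).
$$
Call an index *large* if its length exceeds $|n|^{1/2}$. In every term some index has length at least $|n|/(j+1)$, and its factor is $O(|n|^{-s}\log|n|)$.

By the summability in (ii), the terms with at least two large indices total $O(|n|^{-s-\alpha/2}\log|n|)$. The terms in which only $l_0$ is large total $o(|n|^{-s})$, since $\chi$ is smooth.

In each remaining term, exactly one of $l_1,\dots,l_j$ is large. It equals $n-l$ with $|l|\le j|n|^{1/2}$, and its factor is $\langle n\rangle^{-s}\zeta_{n-l}(1+O(|n|^{-1/2}))$. After multiplication by $\langle n\rangle^s$, these terms give, up to $o(1)$, the part of
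$$
\sum_l\hat{\mathbf c}(l)\zeta_{n-l}=j\sum_{l_0,\dots,l_{j-1}}\widehat{\chi^j}(l_0)\,\hat U(l_1)\cdots\hat U(l_{j-1})\,\zeta_{n-l_0-\dots-l_{j-1}}
$$
in which none of $l_0,\dots,l_{j-1}$ is large. The rest of this sum is $O(|n|^{-\alpha/4}\log|n|)$, because $|\zeta_{n-l}|\le C\langle l\rangle^{\alpha/2}\log|n|$.

(iv) For distinct rational $x,x'\in\Omega$, the variable $u^k(x)-u^k(x')$ is Gaussian with positive variance. So almost surely no $u^k$ is constant on a cube in $\Omega$. For $z\in\mathbb R^M$,
$$
z^\top\Big(\int_X\mathbf c\mathbf c^\top\Big)z=\sum_k\int_X\chi^2\Big(\sum_jz_{kj}P_j'(u^k)\Big)^2 .
$$
If this vanishes, each polynomial $\sum_jz_{kj}P_j'$ vanishes on the nontrivial interval $u^k(X)$, and is therefore zero. The $P_j'$ are linearly independent because $P_j(0)=0$. Hence $z=0$. ∎

### A.2 Proof of Lemma 5.1

Let $\Pi$ be the space of real polynomials $\pi(x,b)$ of degree less than $\beta$ in $x\in\mathbb R^d$ and at most $n$ in $b\in\mathbb R$, with a fixed norm. Consider dyadic cubes $I=x_I+[0,h]^d$ that meet $\theta'\Omega$. For small $h$ they lie in a fixed compact subset of $\Omega$, on which $\chi$ is bounded below. Put
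$$
\pi_I(x)=\pi\big((x-x_I)/h,\,u(x)\big),\qquad\kappa_0=n(s+1).
$$
We claim that almost surely, for all small $h$, all such $I$, and all $\pi\in\Pi$,
$$
\sup_I|\pi_I|\ge h^{\kappa_0}\|\pi\|. \tag{A.1}
$$

Fix an integer $J>\kappa_0\dim\Pi+d$. Choose $J$ disjoint finite subsets of $[0,1]^d$, on none of which a nonzero polynomial of degree less than $\beta$ vanishes identically. Let $\|\pi\|=1$. By equivalence of norms, the $i$-th subset contains a point $z_i$ at which the polynomial $\pi(z_i,\cdot)$ has norm at least $c$. The points $x_i=x_I+hz_i$ are at least $ch$ apart.

Take a smooth bump $f$ that equals one at $x_i$, vanishes at the other points, and has $\|f\|_s\le Ch^{-s}$. For real numbers $t_{i'}$ with $t_i=1$, the Cauchy–Schwarz inequality in the Fourier series gives
$$
1=\sum_{i'}t_{i'}f(x_{i'})\le\|f\|_s\,\operatorname{Var}\Big(\sum_{i'}t_{i'}U(x_{i'})\Big)^{1/2}.
$$
Hence, given any of the other values, $u(x_i)$ has a density bounded by $Ch^{-s}$.

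Fix $A\in\mathbb N$. By the Remez inequality, the set $\{|b|\le A:|\pi(z_i,b)|\le2h^{\kappa_0}\}$ has length at most $Ch^{\kappa_0/n}=Ch^{s+1}$. Conditioning on the points in turn, we obtain
$$
\mathbb P\big(\|u\|_\infty\le A,\ \sup_I|\pi_I|\le2h^{\kappa_0}\big)\le(Ch)^J .
$$
When $\|u\|_\infty\le A$, the map $\pi\mapsto\sup_I|\pi_I|$ is Lipschitz, uniformly in $I$. It therefore suffices to test a $ch^{\kappa_0}$-net of the unit sphere of $\Pi$, which has $O(h^{-\kappa_0\dim\Pi})$ points. There are $O(h^{-d})$ cubes. So the probability that $\|u\|_\infty\le A$ and (A.1) fails at scale $h$ is $O(h^{J-\kappa_0\dim\Pi-d})$. This is summable over dyadic $h$. The Borel–Cantelli lemma, applied for each $A$, proves (A.1).

Since $u\in C^\alpha$, the function $\pi_I$ has $C^\alpha$ seminorm at most $Ch^{-1}\|\pi\|$ on $I$. Thus $|\pi_I|\ge\frac12h^{\kappa_0}\|\pi\|$ on a subcube of side $ch^{(\kappa_0+1)/\alpha}$. It follows that
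$$
\|\pi_I\|_{L^2(I)}\ge ch^{\kappa_1}\|\pi\|,\qquad\kappa_1=\kappa_0+\frac{d(\kappa_0+1)}{2\alpha}. \tag{A.2}
$$
The exponent $\kappa_1$ does not depend on $\beta$.

Finally, put $E_0=\|\sum_j\psi_ju^j\|_{L^2(\Omega)}$ and $E_1=\max_j\|\psi_j\|_{C^\beta}$. Let the coefficient of $b^j$ in $\pi$ be the rescaled Taylor polynomial of $\psi_j$ at $x_I$. The Taylor remainders are at most $Ch^\beta E_1$ on $I$. By (A.2),
$$
\max_j\sup_I|\psi_j|\le C\|\pi\|+Ch^\beta E_1\le Ch^{-\kappa_1}(E_0+h^\beta E_1).
$$
Since $E_0\le CE_1$, we may choose an admissible dyadic $h\asymp(E_0/E_1)^{1/\beta}$, or let $h\to0$ if $E_0=0$. This proves the lemma. ∎
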